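# Optimal State Aggregation for Dynamic Discrete Choice Models: Signed Weights Are Exponentially Better Than Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a dynamic discrete choice model, or using it for counterfactuals, means solving a dynamic program at many values of the reward parameters. The usual remedy for a large state space is to aggregate it. We determine how many aggregated states are needed to reproduce a logit model with $p$ parameters to accuracy $\varepsilon$ at all parameter values. The state space and the transitions are arbitrary.

With nonnegative weights, as in clustering, soft aggregation and random grids, the worst-case answer is $\exp(\Theta(B^p\log^{p+1}(1/\varepsilon)))$, where $B$ bounds the discounted reward. This is free of the state dimension, but it is superpolynomial even with one parameter and two actions. With signed weights the answer is $\log^p(1/\varepsilon)$, up to a power of $\log\log(1/\varepsilon)$ and a polynomial in $B$ and the horizon. Given the weights, polylogarithmically many simulated states suffice, and the aggregated Bellman problem is convex. Maximum likelihood estimation from $N$ observations therefore loses nothing asymptotically when the model is reduced to $\mathrm{polylog}(N)$ states.

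## 1 Introduction

Dynamic discrete choice models (DDMs) describe forward-looking agents who repeatedly pick one of $n_a$ actions. The reward depends on a vector $\theta$ of structural parameters. A researcher estimates $\theta$ from observed choices and then changes it to predict the effect of a tax or a subsidy. Both tasks require solving a Bellman equation at many values of $\theta$, and the size of the state space remains a central obstacle (Rawat and Rust, 2026).

State aggregation shrinks the model before the search over $\theta$ begins. Geng, Nassif and Manzanares (2023) ask which states should be kept and how the error depends on their number $n_s$. Their method, SAmQ, clusters states by the Q-function at the true parameter, and their bias bound has order $n_s^{-1/n_a}$. However, maximum likelihood compares the true parameter with other values, at which the clusters may be wrong. Their analysis assumes a strongly concave aggregated likelihood, and this can fail in a four-state model (Section 3.1). We ask how many states it takes to preserve a DDM at *all* parameter values.

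Earlier guarantees are of four kinds. (i) Value-based clustering needs polynomially many states in $1/\varepsilon$ on any state space, but it serves a single reward (Tsitsiklis and Van Roy, 1996; Hutter, 2016). (ii) Regular grids serve all smooth rewards, at a cost exponential in the state dimension (Chow and Tsitsiklis, 1989). (iii) Random grids have polynomial size (Rust, 1997) under restrictive conditions on the transition density (Bray, 2022). (iv) Interpolation and approximate linear programming impose the Bellman equation at a few states (Keane and Wolpin, 1994; Schweitzer and Seidmann, 1985). The closest guarantees here use $\mathrm{poly}(1/\varepsilon)$ states drawn from an optimal policy (de Farias and Van Roy, 2004), or core states whose features contain all other features in their convex hull (Lakshminarayanan et al., 2018; Zanette et al., 2019; Shariff and Szepesvári, 2020).

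This paper gives the worst-case answer with no condition on the states or transitions. Let $H$ be the horizon and $B$ the bound on the discounted reward. As $\varepsilon\to0$:

| Aggregation | Number of states | Results |
|---|---|---|
| Nonnegative weights | $\exp\big(\Theta(B^p\log^{p+1}\frac1\varepsilon)\big)$ | Theorems 1 and 2 |
| Signed weights, upper bound | $O\big((B^2H\log\frac1\varepsilon\,\log\log\frac1\varepsilon)^p\big)$ | Corollary 1 |
| Signed weights, lower bound | $\Omega\big((B\log\frac1\varepsilon)^p\big)$ | Theorem 2 |

There are three consequences. First, no choice of clusters, averaging weights or grid points attains an error polynomial in $1/n_s$ in the worst case. Second, signed weights attain error $\exp(-\tilde\Omega(n_s^{1/p}))$, whatever the number of actions. Third, the gap is also exponential in the horizon: at fixed accuracy, nonnegative weights need $\exp(H^{\Omega(1)})$ states and signed weights need $\mathrm{poly}(H)$.

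The proofs rest on two facts about DDMs. Every value function is holomorphic in $\theta$ on a tube of half-width $\pi/(2B)$. Conversely, a small ball of trigonometric polynomials can be realized as variation in values across states.

Several tools are borrowed. Passing from holomorphy to small bases and interpolation points is the reduced basis method (Barrault et al., 2004; Cohen and DeVore, 2015). The exponent $p+1$ is that of the metric entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). Keeping complex summands in a sector is a standard way to exclude zeros of partition functions (Barvinok, 2016). Our thinning of states adapts an argument of Almendra-Hernández et al. (2022), which also underlies the quantitative Steinitz theorem of Ivanov and Naszódi (2024). For DDMs, Norets (2010, 2012) proves differentiability in $\theta$ and approximates the dependence on $\theta$ by neural networks.

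## 2 Background

### 2.1 Dynamic Discrete Choice Models (DDM)

A DDM consists of a measurable state space $\mathcal S$, a set $\mathcal A$ of $n_a$ actions, a transition kernel $P$, a discount factor $\gamma$ and a measurable reward $r$. The following holds throughout.

**Assumption 1.** The reward is $r(s,a;\theta)=r_0(s,a)+\theta^\top\phi(s,a)$, and $|r|\le R_{\max}$ for all $\theta\in\Theta=[-1,1]^p$. Moreover $\gamma\in[\frac12,1)$ and $B\ge1$, where
$$H:=\frac1{1-\gamma},\qquad B:=R_{\max}H .$$

Write $\operatorname{lse}(q)=\log\big(\frac1{n_a}\sum_a e^{q_a}\big)$ and $Pu(s,a)=\int u(s')P(ds'\mid s,a)$. The Bellman operator is
$$T_\theta u(s)=\operatorname{lse}\big(r(s,\cdot\,;\theta)+\gamma Pu(s,\cdot)\big).$$
It is a monotone $\gamma$-contraction. Its fixed point is $V^\theta$, and $Q^\theta=r+\gamma PV^\theta$. Both are bounded by $B$ on $\Theta$. The factor $1/n_a$ only shifts all values by a constant. Agents choose with probabilities
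$$\sigma^\theta(a\mid s)=\tfrac1{n_a}\exp\big(Q^\theta(s,a)-V^\theta(s)\big).$$
By contraction,
$$|\log\sigma^\theta-\log\sigma^{\theta'}|\le 2B\|\theta-\theta'\|_\infty .\tag{1}$$
The letters $C$ and $c$ denote positive constants that depend only on $p$.

### 2.2 Nested Fixed-Point Maximum Likelihood Estimation (NF-MLE)

The log likelihood of a dataset $\mathbb D=\{(s_i,a_i)\}_{i=1}^N$ is
$$L(\mathbb D;\theta)=\frac1N\sum_{i=1}^N\log\sigma^\theta(a_i\mid s_i).$$
NF-MLE (Rust, 1987) maximizes it and recomputes $V^\theta$ at every trial value. We take $P$ as known.

### 2.3 State Aggregation

An aggregation is fixed before $\theta$ varies. For each $\theta$ it returns choice probabilities $\tilde\sigma^\theta$, usually the logit probabilities of some $\tilde Q^\theta$. The first three forms below have nonnegative weights.

**Partitions.** There is a map $\Pi:\mathcal S\to\{1,\dots,n_s\}$, and $\tilde\sigma^\theta(a\mid s)$ depends on $s$ only through $\Pi(s)$. The main example is the *aggregated MDP* used by SAmQ, which averages rewards and transitions within each cell.

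**Averaging** (Gordon, 1995; Bertsekas, 2019). Each state has a probability vector $\psi(s)\in\mathbb R^{n_s}$, and each aggregated state $k$ has a distribution $d_k$ on $\mathcal S$. One solves
$$u^\theta=\sum_k v_k\psi_k,\qquad v_k=\int T_\theta u^\theta(s)\,d_k(ds),\tag{2}$$
and sets $\tilde Q^\theta=r+\gamma Pu^\theta$.

**Grids** (for example Rust, 1997). There are states $\tilde s_1,\dots,\tilde s_{n_s}$ and arbitrary probability vectors $W(s,a)$. One solves
$$\tilde Q^\theta(s,a)=r(s,a;\theta)+\gamma\sum_kW_k(s,a)\operatorname{lse}\tilde Q^\theta(\tilde s_k,\cdot).$$

**Signed aggregation.** One keeps a set $\tilde{\mathcal S}\subset\mathcal S$ of $n_s$ states, which includes *anchors* $\tilde s_1,\dots,\tilde s_D$. The weights $\psi_k:\mathcal S\to\mathbb R$ are bounded and measurable, sum to one, and satisfy $\psi_k(\tilde s_l)=\mathbf 1\{k=l\}$. Then $\tilde Q^\theta=r+\gamma Pu^\theta$, where $u^\theta$ is any solution of
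$$\min_{v\in\mathbb R^D}\ \sum_k v_k\quad\text{subject to}\quad u=\sum_kv_k\psi_k,\qquad u(s)\ge T_\theta u(s)\ \text{ for all } s\in\tilde{\mathcal S}.\tag{3}$$
This is a convex program. It uses only the rewards, $\psi$ and $P\psi$ at the retained states. If $\psi\ge0$ and only the anchors are kept, its solution is the fixed point (2) with $d_k$ the point mass at $\tilde s_k$.

## 3 Likelihood Error and Uniform Q Error

### 3.1 Likelihood Error of State Aggregation

Accuracy at the true parameter $\theta^*$ alone is not enough. Let $s$ be redrawn uniformly from $\{-1,1\}^2$ in every period. Let $r(s,0)=0$, $r(s,1)=\theta_1s_1+\theta_2s_2$ and $\theta^*=(\frac12,0)$. This is an identified logit model. Clustering by $s_1$ preserves $Q^{\theta^*}$ exactly, but the aggregated reward is $\theta_1s_1$. The aggregated likelihood is then constant in $\theta_2$.

We therefore measure error over all of $\Theta$. Let $\tilde L$ be the log likelihood computed from $\tilde\sigma^\theta$.

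**Definition 1 (Likelihood error).**
$$\epsilon_L:=\sup_{\mathbb D,\,\theta\in\Theta}|\tilde L(\mathbb D;\theta)-L(\mathbb D;\theta)|=\sup_{\theta,s,a}|\log\tilde\sigma^\theta(a\mid s)-\log\sigma^\theta(a\mid s)|.$$

### 3.2 Uniform Q Error

**Definition 2 (Uniform Q error).** $\ \epsilon_Q:=\sup_{\theta,s,a}|\tilde Q^\theta(s,a)-Q^\theta(s,a)|$.

We have $\epsilon_L\le2\epsilon_Q$, and $\epsilon_Q$ also controls welfare under every counterfactual in $\Theta$. The next lemma makes uniform accuracy possible on any state space.

**Lemma 1.** *For every $(s,a)$, the functions $\theta\mapsto V^\theta(s)$ and $\theta\mapsto Q^\theta(s,a)$ extend holomorphically to $\{z\in\mathbb C^p:\|\operatorname{Im}z\|_\infty<\pi/(2B)\}$. For real $\theta$ and complex $h$ with $\|h\|_\infty\le1/B$,*
$$|V^{\theta+h}(s)-V^\theta(s)|\le2B\|h\|_\infty,\qquad|Q^{\theta+h}(s,a)-Q^\theta(s,a)|\le2B\|h\|_\infty .$$

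The tube cannot be widened. A choice between the perpetual rewards $\pm R_{\max}\theta_1$ has value $\log\cosh(B\theta_1)$, which is singular at $i\pi/(2B)$.

## 4 DDM Estimation with Signed State Aggregation

The procedure has the same three stages as SAmQ.

- Step 1. Build weights from a few value functions.
- Step 2. Select states by simulation.
- Step 3. Maximize the aggregated likelihood.

### 4.1 Weights from Value Functions

For a finite-dimensional space $U$ of bounded measurable functions that contains the constants, put
$$\eta(U):=\sup_{\theta\in\Theta}\min_{u\in U}\|V^\theta-u\|_\infty .$$
Any $U$ with small $\eta(U)$ will do, since later steps use only the span. One such space always exists.

**Lemma 2.** *For each $m\ge1$ there are $D_0=(\lceil2B\rceil m)^p$ points $\theta_j\in\Theta$, depending only on $p,B,m$, with the following property. If $\|\hat V_j-V^{\theta_j}\|_\infty\le\zeta$ for all $j$, then $U=\operatorname{span}\{1,\hat V_1,\dots,\hat V_{D_0}\}$ satisfies*
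$$\eta(U)\le3D_0\big(\zeta+3Bp\,2^{p-m}\big).$$

Let $D=\dim U$. By Fact B in Supplement A, there are anchors $\tilde s_1,\dots,\tilde s_D$ and weights $\psi_k\in U$ such that
$$|\psi_k|\le2,\qquad u=\sum_ku(\tilde s_k)\psi_k\quad\text{for all }u\in U.\tag{4}$$

### 4.2 State Selection by Simulation

The anchors alone need not make (3) bounded. Algorithm 1 sweeps through $\Theta$ and adds the states that the current aggregated policy visits. It starts from a point $\theta_0\in\Theta$ and a policy $\sigma_0$ with $|\log\sigma_0-\log\sigma^{\theta_0}|\le1/(8H)$. If $r_0=0$, one can take $\theta_0=0$ and the uniform policy.

> **Algorithm 1 (State selection)**
>
> **Input:** anchors, weights, $\theta_0$, $\sigma_0$, number of paths $M$.
>
> 1. Split $\Theta$ into $\lceil32BH\rceil^p$ equal closed cubes. Order them so that the first contains $\theta_0$ and each later cube touches an earlier one.
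> 2. Initialize $\tilde{\mathcal S}$ with the anchors.
> 3. For each cube in turn:
>    - For the first cube, set $\sigma_c=\sigma_0$. Otherwise solve (3) at a point $\theta$ shared with an earlier cube and set $\sigma_c=\tilde\sigma^\theta$.
>    - Simulate $M$ independent paths under $\sigma_c$. Each starts at a uniformly chosen anchor and stops before each step with probability $1/(2H)$.
>    - Add the final states of these paths to $\tilde{\mathcal S}$.
>
> **Return** $\tilde{\mathcal S}$.

### 4.3 MLE with Signed State Aggregation

We compute $P\psi$ once at the retained and the observed states. We then run NF-MLE with (3) as its inner problem. The original state space is not visited again.

## 5 Theory

All proofs are in the supplements.

### 5.1 Nonnegative Weights

**Theorem 1.** *Let $0<\varepsilon\le1$. Every DDM has an averaging aggregation, which is also a grid, with $\epsilon_Q\le\varepsilon$ and*
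$$\log n_s\le CB^p\log^{p+1}(BH/\varepsilon).$$
*The same holds for the aggregated MDP of a partition, with the bound multiplied by $n_a$.*

The next theorem shows that this is optimal.

**Theorem 2.** *Fix $p,\gamma,R_{\max}$ as in Assumption 1 and $\varepsilon>0$ with $B/\varepsilon\ge C$. Put*
$$m_\varepsilon=\min\big\{B\log(B/\varepsilon),\ (B/\varepsilon)^{1/(8p+16)}\big\}.$$
*There is a DDM with two actions for which the following hold.*

*(a) Every partition or averaging aggregation with $\epsilon_L\le\varepsilon$, and every grid with $\epsilon_Q\le\varepsilon$, has*
$$\log n_s\ge c\,m_\varepsilon^p\log(B/\varepsilon).$$

*(b) Every signed aggregation with $\epsilon_L\le\varepsilon$ has $n_s\ge c\,m_\varepsilon^p$.*

As $\varepsilon\to0$ we have $m_\varepsilon=B\log(B/\varepsilon)$, so Theorems 1 and 2(a) agree up to constants that depend only on $p$. At $\varepsilon=1$ and large $B$, part (a) gives $n_s\ge\exp(cB^{1/24})$. For a single $\theta$, by contrast, averaging over $\lceil2BH/\varepsilon\rceil$ level sets of $V^\theta$ is enough.

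The obstruction in (a) does not depend on how the small model is solved. Lemma 4 shows that this many states are needed merely to approximate all value functions by convex combinations of retained ones. It therefore also applies to convex-hull core sets for any features that represent every $V^\theta$ to within $\varepsilon$.

### 5.2 Signed Weights

**Theorem 3.** *Let $U$ contain the constants and have dimension $D$, with anchors and weights as in (4). Let $\delta\in(0,1)$. There are numbers*
$$\Lambda\le CD^4H\log^{3p}(DH),\qquad M\le CD^{12}H^2\log^{6p+1}(BDH/\delta)$$
*such that, if $\eta(U)\le1/(16H\Lambda)$, then with probability at least $1-\delta$:*

*(a) With the set $\tilde{\mathcal S}$ returned by Algorithm 1, program (3) has a solution for every $\theta\in\Theta$, and $\epsilon_Q\le\Lambda\,\eta(U)$.*

*(b) The same is true for a subset of $\tilde{\mathcal S}$ with at most $CD\,(BH\log(DH))^p$ states.*

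The number of simulated states does not depend on $\eta(U)$. No convex hull condition is imposed, and $U$ need not be closed under the Bellman operator. Combining Theorem 3 with Lemma 2 gives the main upper bound.

**Corollary 1.** *Let $0<\varepsilon\le1$ and $\ell=\log(BH/\varepsilon)$. Every DDM has a signed aggregation with $\epsilon_Q\le\varepsilon$ and*
$$n_s\le C\big(B^2H\,\ell\,\log(BH\ell)\big)^p .$$
*Its weights are built from at most $C(B\ell)^p$ value functions.*

By Theorem 2(b), the dependence on $\varepsilon$ is optimal up to the factor $(\log\log\frac1\varepsilon)^p$.

### 5.3 Non-Asymptotic Analysis

Let the observations be independent, with $s_i\sim\mu$ and $a_i\sim\sigma^{\theta^*}(\cdot\mid s_i)$ for some $\theta^*\in\Theta$. Define
$$h^2(\theta)=1-\mathbb E_{s\sim\mu}\sum_a\sqrt{\sigma^\theta(a\mid s)\,\sigma^{\theta^*}(a\mid s)} .$$

**Assumption 2.** The original model is identified, in the sense that $h^2(\theta)\ge C_H\|\theta-\theta^*\|^2$ on $\Theta$ for some $C_H>0$.

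**Theorem 4.** *Under Assumption 2, the following holds with probability at least $1-\delta$. For every aggregation and every $\hat\theta$ that maximizes $\tilde L(\mathbb D;\cdot)$ over $\Theta$ to within $1/N$,*
$$\|\hat\theta-\theta^*\|^2\le\frac1{C_H}\Big(\epsilon_L+\frac{2+p\log\lceil2BN\rceil+\log(1/\delta)}N\Big).$$

This bound needs neither concavity of the aggregated likelihood nor data coverage of the aggregated states.

- The variance term does not grow with $n_s$.
- The bias term is $O(N^{-2})$ with $n_s=O((\log N\log\log N)^p)$ signed states, for fixed $B$ and $H$. The bias bound of Geng et al. (2023) reaches $N^{-1/2}$ only at $n_s\approx N^{n_a/2}$, although their first stage needs just one Q-function.

With $\epsilon_L=O(N^{-2})$, any $N^{-2}$-maximizer of $\tilde L$ maximizes $L$ to within $o(1/N)$. This is the slack allowed in standard proofs of asymptotic normality (van der Vaart, 1998, Theorem 5.23). Whenever that theorem applies to the full likelihood, the aggregated and full estimators have the same limit law.

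## 6 Conclusion and Future Work

The size of an aggregation that serves all parameter values is governed by the number of parameters, the horizon and the signs of the weights. Nonnegative weights need quasi-polynomially many states, and signed weights need polylogarithmically many.

Several limitations remain. (i) We bound the size of the aggregated model and the number of simulations in Step 2, but not the cost of Step 1, which may involve the whole state space. If Step 1 is solved accurately, interpolation in $\theta$ already approximates the likelihood. Theorem 3 adds that a small Bellman problem exists and that only the span is needed to find it. (ii) The transitions are known, and their estimation error is not analyzed. (iii) The lower bounds are worst-case over models and states. They do not cover methods that aggregate anew at each $\theta$, or only near a consistent pilot estimate. (iv) The exact size of signed aggregations, within the factor $(BH\log\log\frac1\varepsilon)^p$, is open.

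# Supplements

## A Proofs of Lemmas 1 and 2

We use two standard facts.

**Fact A.** Let $f$ be holomorphic near the closed polydisc $\|z-\theta_c\|_\infty\le\varrho$, with $|f|\le A$ on it. By Cauchy's estimates, its Taylor coefficients in $(z-\theta_c)/\varrho$ are bounded by $A$. Keep the terms of degree less than $m$ in each variable. By summing a geometric series, the error on $\|z-\theta_c\|_\infty\le\varrho/2$ is at most $Ap\,2^{p-m}$.

**Fact B** (barycentric spanners; Awerbuch and Kleinberg, 2008). Let $U$ be a $D$-dimensional space of bounded real functions on any set. There are points $x_1,\dots,x_D$ and functions $\psi_k\in U$ with $|\psi_k|\le2$, $\psi_k(x_l)=\mathbf 1\{k=l\}$, and $u=\sum_ku(x_k)\psi_k$ for all $u\in U$. To see this, fix a basis $u_1,\dots,u_D$. Choose points at which $|\det(u_i(x_k))|$ is at least half its supremum, and apply Cramer's rule.

**Proof of Lemma 1.** Call the tube $\mathcal T$. Suppose $f$ is holomorphic on $\mathcal T$, real on $\mathbb R^p$, and satisfies $|\operatorname{Im}f|<\pi/2$. For real $\theta$, the map
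$$\xi\mapsto\tanh\tfrac12\big(f(\theta+\xi h)-f(\theta)\big)$$
sends the disc $|\xi|<\pi/(2B\|h\|_\infty)$ into the unit disc and fixes $0$. The Schwarz lemma gives
$$|f(\theta+h)-f(\theta)|\le2\operatorname{artanh}(2B\|h\|_\infty/\pi)\qquad\text{if }B\|h\|_\infty<\pi/2.\tag{5}$$
Since artanh is convex on $[0,1)$ and $\operatorname{artanh}(2/\pi)<1$, the right side is at most $2B\|h\|_\infty$ when $B\|h\|_\infty\le1$.

Define $V_0^z=0$, $Q_j^z=r(\cdot\,;z)+\gamma PV_{j-1}^z$ and $V_j^z=\operatorname{lse}Q_j^z$, using the principal logarithm. We claim that these functions are measurable in $s$ and holomorphic on $\mathcal T$, with imaginary parts bounded by $B\|\operatorname{Im}z\|_\infty$. At real $\theta$ they are bounded by $B\max(1,\|\theta\|_\infty)$. So whenever the claim holds, (5) bounds them on compact subsets of $\mathcal T$, uniformly in $j,s,a$.

Assume the claim for $V_{j-1}$. By this boundedness, $Q_j^z$ is holomorphic. Assumption 1 gives $\|\phi\|_1\le R_{\max}$, so
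$$|\operatorname{Im}Q_j^z|\le(R_{\max}+\gamma B)\|\operatorname{Im}z\|_\infty=B\|\operatorname{Im}z\|_\infty<\pi/2 .$$
The numbers $\exp Q_j^z(s,a)$ therefore lie in the convex sector $\{w\ne0:|\arg w|\le B\|\operatorname{Im}z\|_\infty\}$. So does their average over $a$, which proves the claim for $V_j$.

The iterates converge on $\mathbb R^p$. By Montel's theorem and the identity theorem, they converge locally uniformly on $\mathcal T$. The limits are holomorphic and satisfy (5). ∎

**Proof of Lemma 2.** Partition $\Theta$ into $\lceil2B\rceil^p$ equal cubes. Let $\mathcal P$ be the space of functions that, on each cube, are polynomials of degree less than $m$ in each variable. Its dimension is $D_0$.

By Lemma 1, $|V^z(s)|\le B+2\le3B$ on the polydisc of radius $1/B$ about each cube center. By Fact A, each $s$ has some $q_s\in\mathcal P$ with
$$\sup_\theta|V^\theta(s)-q_s(\theta)|\le\eta_m:=3Bp\,2^{p-m}.\tag{6}$$
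Fact B gives points $\theta_j$ and functions $l_j$ with $|l_j|\le2$ and $q=\sum_jq(\theta_j)l_j$ on $\mathcal P$. Hence
$$\Big|V^\theta(s)-\sum_jl_j(\theta)\hat V_j(s)\Big|\le\eta_m+\sum_j|l_j(\theta)|\,|q_s(\theta_j)-\hat V_j(s)|\le3D_0(\eta_m+\zeta).\qquad∎$$

## B Proof of Theorem 1

Put $\Delta=\varepsilon/H$ and choose $m\le C\log(BH/\varepsilon)$ with $\eta_m\le\Delta/4$. The function $q_s$ in (6) has $D_0$ normalized Taylor coefficients. They are measurable in $s$ and lie in $[-3B,3B]$. Cut this interval into pieces of length at most $2^{-p-1}\Delta$, and group states whose coefficients fall in the same pieces. The number of nonempty cells satisfies
$$\log n_s\le D_0\log(CB/\Delta)\le CB^p\log^{p+1}(BH/\varepsilon).$$
Two states in one cell have $|V^\theta(s)-V^\theta(s')|\le2\eta_m+\Delta/2\le\Delta$ for every $\theta$.

Let $\psi_k$ be the indicator of cell $k$, and let $d_k$ be a point mass in that cell. This averaging aggregation is also a grid, with $W=P\psi$. From (2),
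$$\|u^\theta-V^\theta\|_\infty\le\gamma\|u^\theta-V^\theta\|_\infty+\Delta .$$
Thus $\epsilon_Q\le H\Delta=\varepsilon$.

For the aggregated MDP, group states by the coefficients of all $n_a$ functions $Q^\theta(s,a)$. This multiplies the bound on $\log n_s$ by $n_a$. The aggregated Q-function is a cell average of $r+\gamma P\operatorname{lse}\tilde Q^\theta$. Hence $\|\tilde Q^\theta-Q^\theta\|_\infty\le\gamma\|\tilde Q^\theta-Q^\theta\|_\infty+\Delta$, and again $\epsilon_Q\le\varepsilon$. ∎

## C Proof of Theorem 2

### C.1 Technical Lemma for Theorem 2

Let $\operatorname{sp}(x)=\log\frac{1+e^x}2$. This is the value of a choice between payoffs $0$ and $x$, and $|\operatorname{sp}(x)|\le|x|$. We write $\|\nu\|$ for total variation.

**Lemma 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\beta\ge1/32$, let $J\ge1$ be an integer, and let $0\le\lambda\le c_0\beta J$. Put $A=C_0(\lambda+J)^2e^{J/4}$. Then some real signed measure $\nu$ on $[-1,1]\times[-3,3]$ has $\|\nu\|\le A/\beta$ and*
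$$\Big|\cos\lambda t-\int\operatorname{sp}\big(\beta(\alpha t-b)\big)\,\nu(d\alpha,db)\Big|\le Ae^{-J}\qquad\text{for }|t|\le1 .$$

**Proof.** Take $c_0=1/(18\cdot4096\pi)$. Constants in this proof are absolute.

*Case $\beta\ge18$.* Put $K=4J$ and define the entire function
$$F(z)=\sqrt{K/\pi}\int_{-2}^2e^{-K(z-x)^2+i\lambda z}\,dx .$$
For $|t|\le1$, a Gaussian tail bound gives $|F(t)-e^{i\lambda t}|\le e^{-K}$. Define
$$h(b)=\frac1{2\pi}\int_{-\pi/\beta}^{\pi/\beta}F''(b+iy)\,dy .$$

Two derivatives multiply the integrand of $F$ by $(i\lambda-2K(z-x))^2-2K$. At $z=b+iy$ with $|y|\le\pi/\beta$, this factor has modulus at most $C(\lambda+J)^2e^{K(b-x)^2/2}$. Also $Ky^2+\lambda|y|\le4\pi^2J/\beta^2+\pi c_0J\le J/4$. Therefore
$$\beta|h(b)|\le C(\lambda+J)^2e^{J/4}\sqrt K\int_{-2}^2e^{-K(b-x)^2/2}\,dx .$$
If $|b|>3$ then $|b-x|\ge1$. So, for $C_0$ large,
$$\beta\int_{\mathbb R}|h|\le A,\qquad\beta\int_{|b|>3}(1+|b|)\,|h(b)|\,db\le\tfrac12Ae^{-J}.\tag{7}$$

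Shifting the contour gives the Fourier transform $\hat h(\xi)=\frac{\sinh(\pi\xi/\beta)}{\pi\xi}\widehat{F''}(\xi)$. In particular $\int h=0$. The second derivative of $\log(1+e^{\beta t})$ is $\beta$ times a logistic density, and its transform is $\pi\xi/\sinh(\pi\xi/\beta)$. Hence $F(t)$ and $\int\log(1+e^{\beta(t-b)})h(b)\,db$ have the same second derivative. Both tend to $0$ as $t\to-\infty$, so they are equal. Since $\int h=0$,
$$F(t)=\int_{\mathbb R}\operatorname{sp}(\beta(t-b))\,h(b)\,db .$$
Let $\nu$ have density $\operatorname{Re}h$ on $\{1\}\times[-3,3]$. Both claims follow from (7).

*Case $\beta<18$.* Here $\lambda\le J/(4096\pi)$. We have
$$\operatorname{sp}(x)=\frac x2+\sum_{n\text{ odd}}\log\Big(1+\frac{x^2}{\pi^2n^2}\Big).$$
So its Taylor coefficients $\kappa_i$ satisfy $|\kappa_i|\le1$ and $|\kappa_{2j}|\ge\pi^{-2j}/j$.

Define a linear functional $\Phi$ on polynomials in $\alpha$ of degree at most $2J$ by
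$$\Phi(\alpha^{2j})=\frac{(-1)^j(32\lambda)^{2j}}{(2j)!\,\kappa_{2j}}\qquad(1\le j\le J),$$
and by zero on the other monomials. Suppose such a polynomial is bounded by $1$ on $[-1,1]$. Bernstein's ellipse inequality bounds it by $(\varrho+\sqrt{1+\varrho^2})^{2J}\le e^{2J\varrho}$ on the disc $|z|\le\varrho$. Taking $\varrho=1/16$, its $i$-th coefficient is at most $16^ie^{J/8}$. Thus
$$\|\Phi\|\le Je^{J/8+512\pi\lambda}\le Je^{J/4}.$$

By the Hahn–Banach and Riesz theorems, $\Phi$ is integration against a signed measure $\nu'$ on $[-1,1]$ with $\|\nu'\|\le Je^{J/4}$. For $|t|\le1$,
$$\Big|\int\operatorname{sp}(\alpha t/32)\,\nu'(d\alpha)-(\cos\lambda t-1)\Big|\le\|\nu'\|\,32^{-2J}+\frac{\lambda^{2J+2}}{(2J+2)!}\le(Je^{J/4}+1)e^{-J}.$$
Push $\nu'$ forward by $\alpha\mapsto(\alpha/(32\beta),0)$. Add an atom of mass $1/\operatorname{sp}(3\beta)$ at $(0,-3)$ to supply the constant $1$. The resulting measure satisfies both claims when $C_0$ is large. ∎

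### C.2 The Model

Put $\beta=B/32$, $\ell=\log(B/\varepsilon)$, $J=\lceil\ell\rceil$, and
$$m=\Big\lfloor\min\Big\{\frac{c_0\beta\ell}{\pi p},\ e^{\ell/(8p+16)}\Big\}\Big\rfloor,\qquad D=m^p,\qquad A=C_0(\pi pm+J)^2e^{J/4}.$$
Since $\ell$ exceeds a large constant, $m\ge2$ and $m\ge c\,m_\varepsilon$.

Let $\mathcal G$ be the set of affine functions $g$ with $|g|\le B/8$ on $\Theta$. For $k\in\{1,\dots,m\}^p$, apply Lemma 3 with $\lambda=\pi\|k\|_1$ and $t=k^\top\theta/\|k\|_1$. This gives signed measures $\nu_k$ on $\mathcal G$ with
$$\|\nu_k\|\le A/\beta,\qquad\Big|\int\operatorname{sp}(g(\theta))\,\nu_k(dg)-\cos(\pi k^\top\theta)\Big|\le A\varepsilon/B\quad\text{on }\Theta.\tag{8}$$

Put $q=\beta/(2DA)$. Below, $g$ ranges over $\mathcal G$ and $x$ over the unit sphere of $\mathbb R^D$. The two actions are identical unless stated otherwise.

- The **absorbing state** $z_g$ pays $(1-\gamma)g(\theta)$ forever, so its value is $g(\theta)$. Write $o$ for the one with $g\equiv-B/8$.
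- At the **choice state** $y_g$, action 1 pays $(1-\gamma)g(\theta)$ and leads to $z_g$. Action 0 pays $0$ and leads to $z_0$. The value is $\operatorname{sp}(g(\theta))$.
- The **top state** $t_x$ pays $R_{\max}$ and persists with probability $\gamma$. Otherwise the next state is drawn from a distribution $\mu_x$. It places the measure $q\sum_k(|\nu_k|+x_k\nu_k)$ on the states $y_g$ and the remaining mass on $z_0$. This measure is nonnegative, and by (8) its mass is at most one.
- Each of the above states $s$ has a **probe**, which pays $-R_{\max}/8$. Action 0 leads to $o$. Action 1 leads to $s$ with probability $1/8$ and to $o$ otherwise.
- Each $x$ has an **entry state**, which pays $-R_{\max}/8$ and leads to $t_x$.

Assumption 1 holds. No transition leads to a probe or an entry state.

The Bellman equation at a top state gives
$$V^\theta(t_x)=\frac{B+\gamma\int V^\theta\,d\mu_x}{1+\gamma}.$$
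Let $V_0(\theta)$ be this expression at $x=0$. Define
$$f_x(\theta)=\sqrt2\sum_kx_k\cos(\pi k^\top\theta),\qquad\rho=\frac{\gamma q}{\sqrt2\,(1+\gamma)}\ge\frac B{272DA}.$$
By (8),
$$|V^\theta(t_x)-V_0(\theta)-\rho f_x(\theta)|\le\varepsilon .\tag{9}$$

Both $V^\theta(t_x)$ and $V_0(\theta)$ lie in $[7B/16,\,3B/4]$. Absorbing states, choice states and probes have values in $[-B/8,\,B/8]$. An entry state has value $(1-\gamma)V^\theta(o)+\gamma V^\theta(t_x)$. So for each $\theta$, the smallest value is attained at $o$ and the largest at a top state.

Our choice of $m$ gives $DA\le C\ell^2e^{3\ell/8}$, and hence $\varepsilon/\rho\le C\ell^2e^{-5\ell/8}$. As $\ell$ is large,
$$65\sqrt{\varepsilon/\rho}\le e^{-\ell/4}.\tag{10}$$
Finally, suppose $n$ sets of diameter at most $e^{-\ell/4}$ cover the unit sphere of $\mathbb R^D$. Projecting onto $\mathbb R^{D-1}$ and comparing volumes gives
$$\log n\ge(D-1)\ell/4\ge D\ell/8 .\tag{11}$$

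**Lemma 4.** *Let $\bar V_j(\theta)=\int V^\theta(s)\,d_j(ds)$ for probability measures $d_1,\dots,d_n$. Suppose that for every $x$, some convex combination of the functions $\bar V_j$ is within $128\varepsilon$ of $\theta\mapsto V^\theta(t_x)$ on $\Theta$. Then $\log n\ge D\ell/8$.*

**Proof.** Let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform distribution on $\Theta$. Then $\langle f_x,f_{x'}\rangle=x^\top x'$ and $\langle f_x,1\rangle=0$. Define the affine functional
$$\Gamma_x(F)=\rho-\langle F-V_0,\ f_x+3\rangle .$$
It is $4$-Lipschitz in the supremum norm. Write $V(s)$ for the function $\theta\mapsto V^\theta(s)$.

By (9), $\Gamma_x(V(t_{x''}))$ is within $4\varepsilon$ of $\rho(1-x^\top x'')$. At an absorbing state, a choice state or a probe, $V(s)-V_0$ takes values in $[-7B/8,\,-5B/16]$. There,
$$\Gamma_x(V(s))\ge\rho-\tfrac78B+\tfrac{15}{16}B\ge\rho .$$
Since $\|x+x'\|\le2-\|x-x'\|^2/4$, both cases give
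$$\Gamma_x(V(s))+\Gamma_{x'}(V(s))\ge\tfrac\rho4\|x-x'\|^2-8\varepsilon .\tag{12}$$
The left side is affine in $V(s)$. So (12) extends to entry states, and then to every $\bar V_j$.

By hypothesis, each $x$ has an index $j(x)$ with $\Gamma_x(\bar V_{j(x)})\le4\varepsilon+4\cdot128\varepsilon=516\varepsilon$. If $j(x)=j(x')$, then (12) gives $\|x-x'\|\le65\sqrt{\varepsilon/\rho}$. Now apply (10) and (11). ∎

### C.3 Proof

The log-odds at the probe of $s$ are $\frac\gamma8(V^\theta(s)-V^\theta(o))$, and $\gamma/8\ge1/16$. If $\epsilon_L\le\varepsilon$, the aggregated log-odds are within $2\varepsilon$ of them.

**Partitions.** Suppose the probes of $t_x$ and $t_{x'}$ share a cell. Then $|V^\theta(t_x)-V^\theta(t_{x'})|\le64\varepsilon$ for all $\theta$. By (9), $\|x-x'\|\le66\varepsilon/\rho$, which is at most $e^{-\ell/4}$ by (10). So (11) applies.

**Averaging.** Fix $\theta$ and put $\kappa=u^\theta(o)-V^\theta(o)$. The probes show that
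$$|u^\theta(s)-V^\theta(s)-\kappa|\le32\varepsilon\tag{13}$$
at all absorbing, choice and top states. These are the only possible successors, so $|T_\theta u^\theta-V^\theta-\gamma\kappa|\le32\varepsilon$ everywhere. Substituting in (2) and using (13) again gives, at the same states,
$$\Big|\sum_j\psi_j(s)\bar V_j(\theta)-V^\theta(s)-(1-\gamma)\kappa\Big|\le64\varepsilon .$$
The difference $\sum_j\psi_j(s)\bar V_j(\theta)-V^\theta(s)$ is nonnegative at $o$ and nonpositive at a maximizing top state. Therefore $(1-\gamma)|\kappa|\le64\varepsilon$. So the weights $\psi(t_x)$ satisfy the hypothesis of Lemma 4.

**Grids.** If $\epsilon_Q\le\varepsilon$, then $\operatorname{lse}\tilde Q^\theta(\tilde s_j,\cdot)$ is within $\varepsilon$ of $V^\theta(\tilde s_j)$. Accuracy at the entry state of $x$ then gives $|\sum_jW_jV^\theta(\tilde s_j)-V^\theta(t_x)|\le3\varepsilon$ for all $\theta$. Lemma 4 applies with point masses.

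In all three cases $\log n_s\ge D\ell/8$, which proves (a).

**Signed aggregation.** Inequality (13) still holds. Together with (9) and (10), it gives
$$\Big|\frac{u^\theta(t_x)-u^\theta(t_{-x})}{2\rho}-f_x(\theta)\Big|\le\frac{33\varepsilon}\rho\le\frac12 .$$
As a function of $\theta$, the fraction on the left lies in the span $E$ of the anchor values $\theta\mapsto u^\theta(\tilde s_j)$, and $\dim E\le n_s$. The $D$ functions $\sqrt2\cos(\pi k^\top\theta)$ are orthonormal on the periodic grid with $2m+1$ equally spaced points per axis. Each is within $1/2$ of $E$, so its projection on $E$ has squared norm at least $3/4$. These squared norms sum to at most $\dim E$. Hence $n_s\ge3D/4$, which proves (b). ∎

## D Proof of Theorem 3

### D.1 Technical Lemma for Theorem 3

**Lemma 5.** *Let $\mathcal F$ be a $d$-dimensional space of real functions on a finite set $\Omega$, and let $\hat{\mathbb E}$ be the average over $\Omega$. There is $X\subset\Omega$ with $|X|\le2d+1$ such that, for all $f\in\mathcal F$ and $\Delta\ge0$,*
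$$f\ge-\Delta\text{ on }X\ \text{ and }\ \hat{\mathbb E}f\le\Delta\quad\Longrightarrow\quad\hat{\mathbb E}|f|\le70d^3\Delta .$$

**Proof.** Assume $d\ge1$, and give $\mathcal F$ the norm $\|f\|=\hat{\mathbb E}|f|$. By Auerbach's lemma there is a basis $f_1,\dots,f_d$ of unit vectors in which every coordinate of every $f$ is bounded by $\|f\|$. Put $w=1+\sum_i|f_i|$. Then $|f|\le w\|f\|$ and $\hat{\mathbb E}w=d+1$.

Let $Y$ consist of the functional $f\mapsto\hat{\mathbb E}f$ and the functionals $f\mapsto-f(\omega)/w(\omega)$ for $\omega\in\Omega$. All have dual norm at most one. Put $\chi(f)=\max_{y\in Y}y(f)$. Then $\chi(f)\ge0$ and $f^-\le\chi(f)w$, so
$$\|f\|=\hat{\mathbb E}f+2\hat{\mathbb E}f^-\le(2d+3)\chi(f).\tag{14}$$
Since $\chi$ is the support function of $Y$, the convex hull of $Y$ contains the dual ball of radius $1/(2d+3)$.

Apply Fact B to $\mathcal F$, viewed as a space of functions on $Y$. This gives $y_1,\dots,y_d\in Y$ with $\chi(f)\le2\sum_i|y_i(f)|$. The functional $-\frac1{d(2d+3)}\sum_iy_i$ lies in the dual ball just described. By Carathéodory's theorem it is a convex combination of $d+1$ members of $Y$. Let $X$ consist of the points $\omega$ that occur among these $2d+1$ functionals.

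If $f$ satisfies the hypotheses, each chosen functional is at most $\Delta$ at $f$. So $y_i(f)\le\Delta$ for each $i$, and $-\sum_iy_i(f)\le d(2d+3)\Delta$. It follows that $\sum_i|y_i(f)|\le d(2d+5)\Delta$. By (14), $\|f\|\le2d(2d+3)(2d+5)\Delta\le70d^3\Delta$. ∎

### D.2 Proof

**Constants.** Write $\eta=\eta(U)$ and $K=\lceil32BH\rceil^p$. For $m\ge1$ put
$$\Lambda_0=70(Dm^p)^3,\qquad\tau=\frac1{32DH\Lambda_0}.$$
Fix the least $m$ with $p\,2^{p+1-m}\le\tau$. Then $m\le C\log(DH)$. Set
$$\Lambda=17DH\Lambda_0,\qquad M=\Big\lceil32\,(2^pD^2/\tau)^2\log(2KD^2m^p/\delta)\Big\rceil .$$
These numbers satisfy the bounds in the theorem.

**One cube.** Consider a cube with center $\theta_c$, and suppose its sampling policy satisfies
$$|\log\sigma_c-\log\sigma^{\theta_c}|\le1/(4H).\tag{15}$$
Put $\varrho=1/(16BH)$ and $\bar\gamma=1-1/(2H)$. The cube lies within distance $\varrho/2$ of $\theta_c$. On the polydisc $\|z-\theta_c\|_\infty\le\varrho$, Lemma 1 and (15) give
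$$|\sigma^z/\sigma_c|\le e^{1/(2H)}\le\bar\gamma/\gamma .$$
The last step uses $\log(\bar\gamma/\gamma)\ge(1-\gamma)/(1+\gamma)$.

For $e\in U$ and a simulated path $\omega=(s_0,a_0,\dots,s_t)$, define
$$g_{z,e}(s)=e(s)-\gamma\sum_a\sigma^z(a\mid s)Pe(s,a),\qquad F_{z,e}(\omega)=g_{z,e}(s_t)\prod_{j<t}\frac{\gamma\,\sigma^z(a_j\mid s_j)}{\bar\gamma\,\sigma_c(a_j\mid s_j)} .$$
The product has modulus at most one, and it is positive for real $z$. So $F_{z,e}$ is holomorphic in $z$, linear in $e$, and bounded by $2\|e\|_\infty$.

Let $P^\theta$ be the state transition operator under $\sigma^\theta$, so that $g_{\theta,e}=(I-\gamma P^\theta)e$. A path has length $t$ with probability $\bar\gamma^t/(2H)$. Write $I_k=\mathbf 1\{s_0=\tilde s_k\}$. For real $\theta$ in the cube, a change of measure gives
$$\mathbb E[F_{\theta,e}I_k]=\frac1{2DH}\sum_{t\ge0}\big((\gamma P^\theta)^tg_{\theta,e}\big)(\tilde s_k)=\frac{e(\tilde s_k)}{2DH}.\tag{16}$$

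Let $G_{\theta,e}$ be the Taylor truncation of $F_{\theta,e}$ from Fact A. On the cube, $|G_{\theta,e}-F_{\theta,e}|\le\tau\|e\|_\infty$. By (4),
$$G_{\theta,e}=\sum_{\alpha\in\{0,\dots,m-1\}^p}\ \sum_{l=1}^D\Big(\frac{\theta-\theta_c}\varrho\Big)^{\alpha}e(\tilde s_l)\,G_{\alpha,l},$$
where the real functions $G_{\alpha,l}(\omega)$ are bounded by $4$ and do not depend on $\theta$ or $e$.

**Sampling.** Let $\hat{\mathbb E}$ be the average over the $M$ paths of this cube. Apply Hoeffding's inequality to the $D^2m^p$ variables $G_{\alpha,l}I_k$. With probability at least $1-\delta/K$, all their averages are within $\tau/(2^pD^2)$ of their means. Call the cube *good* in that case. For a good cube, (16) gives, for all $\theta$ in it and all $e\in U$,
$$\sum_k\Big|\hat{\mathbb E}[G_{\theta,e}I_k]-\frac{e(\tilde s_k)}{2DH}\Big|\le2\tau\|e\|_\infty .$$
By (4), $\|e\|_\infty\le2\sum_k|e(\tilde s_k)|$. Hence
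$$\hat{\mathbb E}G_{\theta,e}\le\frac{\sum_ke(\tilde s_k)}{2DH}+2\tau\|e\|_\infty,\qquad\hat{\mathbb E}|G_{\theta,e}|\ge\Big(\frac1{4DH}-2\tau\Big)\|e\|_\infty .\tag{17}$$
Apply Lemma 5 to the span of the $G_{\alpha,l}$ on the $M$ samples. Let $X_c$ be the set of final states of the selected paths. Then $|X_c|\le2Dm^p+1$.

**Error on a good cube.** Let $\theta$ lie in the cube, and consider (3) with any constraint set that contains $X_c$. Choose $u_0\in U$ with $\|u_0-V^\theta\|_\infty\le\eta$. The function $u_0+2H\eta$ is feasible, because
$$T_\theta(u_0+2H\eta)\le V^\theta+\gamma\eta+2\gamma H\eta\le u_0+2H\eta .$$
Let $u$ be any feasible function whose objective is no larger, and put $e=u-u_0$. Then $\sum_ke(\tilde s_k)\le2DH\eta$.

Convexity of lse gives $T_\theta u\ge V^\theta+\gamma P^\theta(u-V^\theta)$. So the constraints imply $(I-\gamma P^\theta)(u-V^\theta)\ge0$ on $X_c$, and therefore $g_{\theta,e}\ge-2\eta$ there.

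Put $\Delta=2\eta+2\tau\|e\|_\infty$. The product in $F_{\theta,e}$ lies in $[0,1]$, so $G_{\theta,e}\ge-\Delta$ on the selected paths. By (17), also $\hat{\mathbb E}G_{\theta,e}\le\Delta$. Lemma 5 gives $\hat{\mathbb E}|G_{\theta,e}|\le\Lambda_0\Delta$. The second part of (17) now yields
$$\frac{\|e\|_\infty}{4DH}\le2\Lambda_0\eta+4\tau\Lambda_0\|e\|_\infty=2\Lambda_0\eta+\frac{\|e\|_\infty}{8DH}.$$
Thus $\|e\|_\infty\le16DH\Lambda_0\eta$, and
$$\|u-V^\theta\|_\infty\le\Lambda\eta .\tag{18}$$
The set of such $u$ is nonempty, closed and bounded. So (3) has a solution, and every solution satisfies (18).

**Induction over cubes.** Suppose all earlier cubes satisfied (15) and were good. Algorithm 1 solves (3) at a point $\theta$ of one of them. By (18),
$$|\log\tilde\sigma^\theta-\log\sigma^\theta|\le2\Lambda\eta\le1/(8H).$$
For the first cube, $\sigma_0$ satisfies the same bound at $\theta_0$. In either case the point also lies in the current cube. By (1), moving from it to $\theta_c$ changes $\log\sigma$ by at most $1/(16H)$. So (15) holds, and given the past, the current cube is good with probability at least $1-\delta/K$.

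All cubes are therefore good with probability at least $1-\delta$. Then (18) holds on all of $\Theta$, which proves (a). The anchors together with the sets $X_c$ number at most $D+K(2Dm^p+1)$, which proves (b). ∎

### D.3 Proof of Corollary 1

Apply Lemma 2 with $m=\lceil C_1\ell\rceil$ and $\zeta\le2^{-m}$. Then $D\le(3Bm)^p+1$, and
$$\Lambda\,\eta(U)\le C(BHm)^C\,2^{-m}.$$
Since $BH/\varepsilon\ge2$, this is at most $\varepsilon/(16H)$ when $C_1$ is large in terms of $p$. Apply Theorem 3(b) with $\sigma_0=\sigma^{\theta_0}$ and $\delta=1/2$. The size bound follows from $D\le C(B\ell)^p$ and $\log(DH)\le C\log(BH\ell)$. ∎

## E Proof of Theorem 4

This is the usual exponential moment argument for maximum likelihood (see Zhang, 2006). We omit $\mathbb D$ from the notation. For fixed $\theta$,
$$\mathbb E\exp\Big(\tfrac N2\big(L(\theta)-L(\theta^*)\big)\Big)=(1-h^2(\theta))^N\le e^{-Nh^2(\theta)} .$$
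Take a grid $\mathcal N$ of $\lceil2BN\rceil^p$ points such that every point of $\Theta$ is within $1/(2BN)$ of it in the supremum norm. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\theta'\in\mathcal N$ satisfies
$$h^2(\theta')\le\tfrac12\big(L(\theta^*)-L(\theta')\big)+\frac{\log(|\mathcal N|/\delta)}N .\tag{19}$$

By the definitions of $\epsilon_L$ and $\hat\theta$, we have $L(\hat\theta)\ge L(\theta^*)-2\epsilon_L-1/N$. Let $\theta'$ be the grid point nearest to $\hat\theta$. By (1), $|\log\sigma^{\theta'}-\log\sigma^{\hat\theta}|\le1/N$. Hence $L(\theta')\ge L(\hat\theta)-1/N$ and $h^2(\hat\theta)\le h^2(\theta')+1/(2N)$. Substituting in (19),
$$h^2(\hat\theta)\le\epsilon_L+\frac{2+\log(|\mathcal N|/\delta)}N .$$
Assumption 2 completes the proof. ∎
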